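# Supervisor and Searcher Cooperation without a Warm-Up Phase: A Threshold of Sharp Order for Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SSC-SABB algorithm of Liu and Dai chooses between a gradient step of prescribed size $t_k$ and a Barzilai–Borwein step, taking the latter unless its function value is worse by a factor $T_k$. Their rate theorem requires $T_k=1$ during a warm-up phase of unknown length. We remove this phase. Let $f\ge0$ be strongly convex, with Lipschitz gradient and condition number $\kappa$. Let the gradients be exact and the $t_k$ be small and nonsummable. If $\min f=0$, the algorithm converges from every starting point whenever $1\le T_k\le1+\kappa^{-7/4}/400$. The exponent $7/4$ is best possible when the dimension is unrestricted. If $f$ is $C^2$ near its minimizer, then, whatever the minimum value, convergence is R-linear for all $T_k\ge1$ below a threshold independent of the starting point and of $\{t_k\}$. Convergence then also survives small persistent errors in the function values. When $t_k\to0$, a nonincreasing sequence $T_k\ge1$ gives convergence for all such functions if and only if $T_k\to1$.

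**Key Words.** Gradient algorithms, Barzilai–Borwein stepsize, supervisor-searcher cooperation, nonmonotone methods, noisy function values.

## 1. Introduction

A fast gradient method usually needs a safeguard, and a line search is an awkward one when function values are inaccurate. Liu and Dai (Ref. 1) proposed to use a slow but reliable method as the safeguard instead. In their SSC-SABB algorithm, a stochastic approximation (SA) step of prescribed size $t_k$ competes with the Barzilai–Borwein (BB) step of Ref. 2. The BB point is taken if its function value is less than $T_k$ times that of the SA point.

The difficulty lies in the choice of $T_k$. The BB method is nonmonotone, so one wants $T_k>1$. Yet global convergence is proved in Ref. 1 for $T_k\le1$, with the observation that $\prod_k\max(1,T_k)<\infty$ also suffices. Theorem 4.2 of that paper reconciles the two demands for a positive, strictly convex $C^3$ function. If $T_k=1$ for $k\le N$ and $T_k=T>1$ afterward, the algorithm converges R-linearly and eventually takes only BB steps, provided that $N$ exceeds an unknown number $N(x_0,f)$. The proof also uses a Lipschitz gradient and a positive definite Hessian at the minimizer. Further SSC algorithms are studied in Ref. 3.

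Much has been learned about the search engine. For convergence and R-linear convergence on quadratics, see Refs. 4–6. The local result sketched in Ref. 1 was proved in full in Ref. 7. Recently, Yang and Yuan (Ref. 8) showed that the worst local root factor is $(\kappa_*-1)/(\kappa_*+1)$, where $\kappa_*$ is the condition number of the Hessian at the minimizer. These results do not bring the iterates near the minimizer of a nonquadratic function. Indeed, the BB method can cycle on a strongly convex function (Ref. 9).

Global convergence can be restored by a nonmonotone line search (Ref. 10) or by a bound on the length of the steps (Ref. 9). For Armijo searches, Grapiglia and Sachs (Ref. 11) allow relaxation terms that tend to zero without being summable. There, the relaxation is eventually dominated by a sufficient decrease term whose stepsize is bounded away from zero. In SSC-SABB, the corresponding term is $t_k|\nabla f(x_k)|^2$, which may be negligible compared with $T_k-1$.

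We show that, for convex functions, no relation between $T_k-1$ and $t_k$ is needed. Assume exact and Lipschitz gradients, $f\ge0$, and small nonsummable $t_k$. To our knowledge, the following results are new.

- (i) If $f$ is strongly convex with condition number $\kappa$ and minimum value zero, then $1\le T_k\le1+\kappa^{-7/4}/400$ gives global convergence, with an explicit estimate independent of the dimension (Theorem 4.1).
- (ii) The exponent $7/4$ cannot be lowered, whatever the bounded sequence $\{t_k\}$. The examples have growing dimension (Theorem 5.1).
- (iii) If $f$ is strictly convex and $C^2$ near a nondegenerate minimizer, the warm-up phase can be dropped for all $T_k\ge1$ below a threshold. Small errors in the function values are tolerated. For strongly convex $f$, the threshold is independent of $x_0$ (Theorem 4.2).
- (iv) When $t_k\to0$, a nonincreasing sequence $T_k\ge1$ serves all positive, strongly convex $C^2$ functions if and only if $T_k\to1$ (Corollary 4.1).

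The reason is geometric. A BB step that fails to reduce $f$ substantially has overshot the minimum along its line, so the next BB stepsize is smaller. The accepted stepsizes can recover only at the price of a decrease of $f$.

Section 2 recalls the algorithm, and Section 3 makes the above observation quantitative. Section 4 contains the convergence theorems. The counterexample is built in Section 5.

## 2. Supervisor-Searcher Cooperation

Write $g_k=\nabla f(x_k)$. Gradients are exact throughout. Function values may be noisy: each evaluation returns a number $\hat f(x)$ with $|\hat f(x)-f(x)|\le\epsilon$, and nothing else is assumed about the errors.

Let $x_0\in R^n$, $\alpha_0>0$, and $T_k\ge1$ be given; Ref. 1 takes $\alpha_0=1$. For $k\ge1$, the BB stepsize is

$$\alpha_k=\frac{|x_k-x_{k-1}|^2}{(x_k-x_{k-1})^\top(g_k-g_{k-1})}.$$

The SSC-SABB algorithm is

$$x_{k+1}=x_k-a_kg_k,\qquad a_k=\begin{cases}t_k,&\text{if }T_k\hat f(x_k-t_kg_k)\le\hat f(x_k-\alpha_kg_k),\\ \alpha_k,&\text{otherwise.}\end{cases}\tag{1}$$

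We call step $k$ an SA step or a BB step accordingly. We suppose that $g_k\neq0$ for all $k$, since otherwise the minimizer has been found. The following assumptions are in force in Sections 2–4.

- (A1) The function $f\ge0$ is strictly convex and has a minimizer $x^*$, and $\nabla f$ is Lipschitz with constant $L$.
- (A2) $0<t_k\le1/(2L)$ and $\sum_kt_k=\infty$.

For the local analysis, we add a third assumption.

- (A3) The function $f$ is $C^2$ near $x^*$, and $H=\nabla^2f(x^*)$ is positive definite.

Since $\alpha_0$ is arbitrary, any iterate may be regarded as the starting point. Thus, if $t_k\to0$, the bound in (A2) holds after a shift of the index.

Put $f^*=f(x^*)$ and $e_k=f(x_k)-f^*$. We use the standard inequality (Ref. 12, Theorem 2.1.5)

$$f(y)\ge f(x)+\nabla f(x)^\top(y-x)+|\nabla f(y)-\nabla f(x)|^2/(2L).\tag{2}$$

It implies $|g_{k+1}-g_k|^2\le L(g_{k+1}-g_k)^\top(x_{k+1}-x_k)$. Hence,

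$$1/L\le\alpha_{k+1}<\infty,\qquad |g_{k+1}-g_k|\le\sqrt{L/\alpha_{k+1}}\;|x_{k+1}-x_k|,\tag{3}$$

and $|g_{k+1}|\le|g_k|$ at every SA step. We also have

$$f(x_k)-t_k|g_k|^2\le f(x_k-t_kg_k)\le f(x_k)-\tfrac34t_k|g_k|^2,\tag{4}$$

and the definition of the BB stepsize can be written as

$$\alpha_{k+1}=a_k/(1+r_k),\qquad r_k=-g_{k+1}^\top g_k/|g_k|^2.\tag{5}$$

Finally, in both cases of (1),

$$f(x_{k+1})\le\min\{f(x_k-t_kg_k),\,f(x_k-\alpha_kg_k)\}+\delta_k,\tag{6}$$

where

$$\delta_k=(T_k-1)f(x_k)+(T_k+1)\epsilon .$$

To see this, let $f_S$ and $f_B$ be the exact values at the two trial points. An SA step implies $f_S\le T_kf_S\le f_B+(T_k+1)\epsilon$. A BB step implies $f_B<T_kf_S+(T_k+1)\epsilon$, and $f_S\le f(x_k)$ by (4).

## 3. Stepsize Estimates for the SSC Gradient Algorithm

Fix two parameters $\mu,\nu\in(0,L]$, and put

$$\kappa=\frac L\mu,\qquad q=\frac L\nu,\qquad \eta=\frac1{400\,\kappa q^{3/2}},\qquad \Phi(a)=\frac{\nu a}{1+\nu a}.\tag{7}$$

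The function $\Phi$ is increasing, with values in $(0,1)$. We call step $k$ *regular* if both of the following hold:

- (a) $|g_k|^2\ge2\mu e_k$ and $\delta_k\le\eta e_k$;
- (b) either $f$ is strongly convex with modulus $\nu^2/L$, or $\nu a_k\le1$.

**Lemma 3.1.** Let $g=\nabla f(x)\ne0$, $a\ge1/L$, $w=x-ag$, and $h=\nabla f(w)$. If $f(w)\ge f(x)-|g|^2/(4L)$, then

$$-a\,h^\top g\ge(|g|^2+2|h|^2)/(4L).$$

**Proof.** If $h^\top g\ge0$, the convex function $s\mapsto f(x-sg)$ is nonincreasing on $[0,a]$. Then, $f(w)\le f(x-g/L)\le f(x)-|g|^2/(2L)$, contrary to the hypothesis. So $h^\top g<0$, and $|g-h|^2\ge|g|^2+|h|^2$. By (2),

$$-a\,h^\top g\ge f(w)-f(x)+|g-h|^2/(2L),$$

and the result follows. □

The next lemma shows that an unproductive BB step lowers $\Phi$ by a fixed amount.

**Lemma 3.2.** Let step $i\ge1$ be a regular BB step with $e_{i+1}\ge e_i-|g_i|^2/(4L)$. Then,

$$\Phi(\alpha_{i+1})\le\Phi(\alpha_i)-1/(20q).$$

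**Proof.** Write $a=\alpha_i$ and $r=r_i$. We claim that

$$r\ge\bar r:=(1+\nu a)^2/(18La).$$

Lemma 3.1 gives $Lar\ge1/4$, which proves the claim if $\nu a\le1$. Otherwise, strong convexity gives

$$f(x_i)\ge f(x_{i+1})-ar|g_i|^2+\nu^2a^2|g_i|^2/(2L),$$

so that $Lar\ge\nu^2a^2/2-1/4$. Adding twice the first bound to this one, we obtain

$$Lar\ge(1+2\nu^2a^2)/12\ge(1+\nu a)^2/18,$$

which is the claim.

Since $La\ge1$ and $\nu\le L$, we have $\bar r\le(1+\nu a)/9$. By (5),

$$\Phi(a)-\Phi(\alpha_{i+1})\ge\Phi(a)-\Phi\Big(\frac a{1+\bar r}\Big)=\frac{\nu a\bar r}{(1+\nu a)(1+\nu a+\bar r)}\ge\frac1{18q}\cdot\frac9{10}.\qquad\square$$

During a run of SA steps, the trial stepsizes $\alpha_k$ may vary wildly. Nevertheless, the one that is finally accepted is under control.

**Lemma 3.3.** Let $1\le p\le j$. Suppose that steps $p,\dots,j-1$ are regular SA steps and that step $j$ is a regular BB step. Put $\tau=\sum_{k=p}^{j-1}t_k$. Then,

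$$\Phi(\alpha_j)-\Phi(\alpha_p)\le4\kappa\eta+4\sqrt q\,L\tau.$$

**Proof.** We may assume that $\kappa\eta+L\tau<1/4$, since otherwise the right side is at least 1. Let $l$ minimize $\alpha_l$ over $p\le l\le j$. If $l=j$, the left side is nonpositive. So let $l<j$, and put

$$b=\alpha_l,\quad a=\alpha_j,\quad g=g_l,\quad w=x_l-bg,\quad h=\nabla f(w),\quad\delta=\kappa\eta|g|^2/(2L).$$

Both $e_k$ and $|g_k|$ are nonincreasing for $l\le k\le j$. Thus, $\delta_l$ and $\delta_j$ are at most $\eta e_l\le\delta$.

The point $w$ was rejected. By (6) and (4),

$$f(w)\ge f(x_{l+1})-\delta\ge f(x_l)-|g|^2/(4L).$$

Lemma 3.1 therefore gives

$$-b\,h^\top g\ge\max\{|g|^2/(4L),\ |g||h|/(2L)\}.\tag{8}$$

The point $x_{j+1}$ was accepted. By (6) and (4) again,

$$f(x_{j+1})\le f(x_j)+\delta\le f(x_{l+1})+\delta\le f(w)+2\delta.$$

Convexity yields $h^\top(x_{j+1}-w)\le2\delta$. Now,

$$x_{j+1}-w=(x_j-x_l)-a(g_j-g)-(a-b)g .$$

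Here, $|x_j-x_l|\le\tau|g|$. Also, $|g_j-g|\le\sqrt{L/b}\,\tau|g|$, by (3) and the minimality of $b$. Hence,

$$(a-b)(-h^\top g)\le2\delta+\tau|g||h|\big(1+a\sqrt{L/b}\big).$$

Divide by $-b\,h^\top g$, use (8), and multiply by $b/a\le1$. As $Lb\ge1$, we get

$$1-b/a\le4\kappa\eta+2L\tau\big(1+\sqrt{Lb}\big)\le4\kappa\eta+4L\tau\sqrt{Lb}.$$

The lemma follows, because $\sqrt{Lb}\le\sqrt q\,(1+\nu b)$ and

$$\Phi(\alpha_j)-\Phi(\alpha_p)\le\Phi(a)-\Phi(b)\le(1-b/a)/(1+\nu b).\qquad\square$$

To combine these estimates, define

$$\gamma_k=\mu t_k\ \text{ at an SA step},\qquad\gamma_k=\eta\ \text{ at a BB step}.\tag{9}$$

By (A2), $\sum_k\gamma_k=\infty$.

**Lemma 3.4.** If steps $p,\dots,K-1$ are regular, then

$$e_K\le1.15\,e_p\exp\Big(-\sum_{k=p}^{K-1}\gamma_k\Big).$$

**Proof.** By (4), a regular SA step lowers $\log e_k$ by at least $3\mu t_k/2$. By (6), a regular BB step raises it by at most $\eta$. Put

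$$V_k=\log e_k+\omega\Phi(\alpha_k),\qquad\omega=1/(8\kappa\sqrt q).$$

Let $1\le i<j$ be the indices of two successive BB steps in the given range, and let $\tau=\sum_{i<k<j}t_k$.

If $e_{i+1}<e_i-|g_i|^2/(4L)$, then $e_{i+1}\le(1-1/(2\kappa))e_i$, and

$$V_j-V_i\le-1/(2\kappa)-\mu\tau+\omega\le-\eta-\mu\tau .$$

Otherwise, Lemmas 3.2 and 3.3 apply. Since $\omega/(20q)=5\eta/2$,

$$V_j-V_i\le\eta-\tfrac32\mu\tau+\omega\big[-1/(20q)+4\kappa\eta+4\sqrt q\,L\tau\big]\le-\eta-\mu\tau.$$

In both cases, $V_j-V_i\le-\sum_{k=i}^{j-1}\gamma_k$.

Sum this inequality from the first to the last BB step of positive index in the range. Replacing $V$ by $\log e$ costs at most $\omega$. The steps not yet counted are SA steps and at most two BB steps, namely, the last one and step 0. Each of these two satisfies $\log e_{k+1}-\log e_k\le-\gamma_k+2\eta$. Therefore,

$$\log e_K-\log e_p\le\omega+4\eta-\sum_{k=p}^{K-1}\gamma_k .$$

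Finally, $\omega+4\eta\le0.135<\log1.15$. □

## 4. Global Convergence and Convergence Rate

Given $\eta>0$ and a level $E\ge0$, consider the condition

$$1\le T_k\le1+\eta,\qquad(T_k-1)(f^*+E)+3\epsilon\le\eta E,\qquad k=0,1,2,\dots\tag{10}$$

**Theorem 4.1.** Assume (A1) and (A2).

(i) Let $f$ be strongly convex with modulus $\mu$, and put $\kappa=L/\mu$ and $\eta=\kappa^{-7/4}/400$. If (10) holds, then for every $x_0$ and $K$, with $\gamma_k$ as in (9),

$$f(x_K)-f^*\le1.2\max\Big\{(f(x_0)-f^*)\exp\Big(-\sum_{k<K}\gamma_k\Big),\ E\Big\}.\tag{11}$$

In particular, if $f^*=\epsilon=0$ and $1\le T_k\le1+\kappa^{-7/4}/400$, then (11) holds with $E=0$, and $x_k\to x^*$.

(ii) Without strong convexity, for each $x_0$ and $E>0$ there are $\mu,\eta>0$, depending only on $\nabla f$, $L$, $x_0$, and $E$, such that (10) implies (11).

**Proof.** In both parts, $\eta$ will be of the form (7). Condition (10) gives

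$$\delta_k\le\eta E+(T_k-1)(e_k-E)\le\eta\max\{e_k,E\}.$$

By (6) and (4),

$$e_{k+1}\le(1+\eta)\max\{e_k,E\}.\tag{12}$$

(i) Take $\nu=\sqrt{\mu L}$, so that $q=\sqrt\kappa$. Strong convexity gives $|g_k|^2\ge2\mu e_k$. Thus, every step with $e_k\ge E$ is regular.

Let $p\le K$ be the least index such that $e_k\ge E$ for all $p\le k<K$. If $p=0$, Lemma 3.4 gives (11). If $p>0$, then $e_{p-1}<E$. In this case, (12) and Lemma 3.4 give

$$e_K\le1.15(1+\eta)E\le1.2E.$$

(ii) Let $R=\max\{e_0,E\}$ and $\Omega=\{x:f(x)-f^*\le2R\}$. This set is compact, since $f$ is convex with a unique minimizer. Let $\rho>0$ be the minimum of $|\nabla f|$ over the points of $\Omega$ with $f-f^*\ge E$. Take

$$\mu=\min\{L,\rho^2/(4R)\},\qquad\nu=\min\{L,\rho/\operatorname{diam}\Omega\}.$$

If $E\le e_k\le1.2R$, then $x_k,x_{k+1}\in\Omega$ by (12). Hence, $\nu a_k\le1$, and step $k$ is regular.

Now use induction on $K$. If (11) holds at all indices below $K$, then $e_k\le1.2R$ for $k<K$. The argument of part (i) then proves (11) at $K$. □

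Theorem 4.1 brings the iterates into a small neighborhood of $x^*$. We show next that, once they are there, the outcome of the test in (1) no longer matters. The proof adapts the componentwise induction of Raydan (Ref. 4; see also Refs. 5–6). Time is measured by the sum of the stepsizes, because SA steps can be arbitrarily short.

**Lemma 4.1.** Assume (A1)–(A3), and let $\lambda$ be the least eigenvalue of $H$. There are $r,C>0$, depending only on $\nabla f$ and $L$, with the following property. If $x_{p-1},x_p,x_{p+1}$ lie within distance $r$ of $x^*$, then, for arbitrary choices $a_j\in\{t_j,\alpha_j\}$,

$$|x_k-x^*|\le C\exp\Big(-\frac\lambda4\sum_{p<j<k}a_j\Big),\qquad k\ge p.$$

**Proof.** Use orthonormal coordinates in which $H$ is diagonal, with entries $\lambda=\lambda_1\le\dots\le\lambda_n\le L$. Put

$$D=2L/\lambda,\qquad M=15D^2,\qquad\zeta=\lambda/(8M^n).$$

Let $\mathcal B$ be a closed ball about $x^*$, of radius $r_1$, on which $\|\nabla^2f-H\|\le\zeta$. Set

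$$r=\zeta r_1/L,\qquad u_k=Lr\exp\Big(-\frac\lambda4\sum_{p<j<k}a_j\Big).$$

We prove by induction that, for $k\ge p$,

$$x_k\in\mathcal B,\qquad|g_k^{(i)}|\le M^iu_k,\quad i=1,\dots,n.\tag{13}$$

This suffices, since (13) implies $|g_k|\le2M^nu_k$ and $|x_k-x^*|\le2|g_k|/\lambda$.

The cases $k=p$ and $k=p+1$ are clear. Suppose that (13) holds up to some $k\ge p+1$. Then, $a_{k-1},a_k\le2/\lambda$. Consequently, $|x_{k+1}-x^*|\le4|g_k|/\lambda\le r_1$. Integrating the Hessian along the steps gives

$$|g_{j+1}^{(i)}|\le|1-a_j\lambda_i|\,|g_j^{(i)}|+\lambda a_ju_j/4,\qquad j=k-1,k.\tag{14}$$

Fix $i$, and suppose first that $(g_{k-1}^{(i)})^2\ge7\sum_{l<i}(g_{k-1}^{(l)})^2$. Then,

$$1/\alpha_k\ge g_{k-1}^\top Hg_{k-1}/|g_{k-1}|^2-\zeta\ge7\lambda_i/8-\zeta\ge3\lambda_i/4.$$

For either choice of $a_k$, we have $a_k\lambda_i\le4/3$, and so $|1-a_k\lambda_i|\le1-a_k\lambda/2$. By (14),

$$|g_{k+1}^{(i)}|\le(1-\lambda a_k/4)M^iu_k\le M^iu_{k+1}.$$

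In the opposite case, (13) gives $|g_{k-1}^{(i)}|\le4M^{i-1}u_{k-1}$. Apply (14) twice, using $|1-a_j\lambda_i|\le D$ and $u_{k-1}\le3u_{k+1}$. This gives

$$|g_{k+1}^{(i)}|\le5D^2M^{i-1}u_{k-1}\le M^iu_{k+1}.\qquad\square$$

We can now remove the warm-up phase. For the last assertion of the next theorem, and nowhere else, we use the following result of Ref. 8. Suppose that $\nabla f$ is strictly differentiable at a stationary point $x^*$, with a positive definite derivative of condition number $\kappa_*$, as is the case under (A3). Then, every well-defined BB trajectory converging to $x^*$ satisfies

$$\limsup_{k\to\infty}|x_k-x^*|^{1/k}\le(\kappa_*-1)/(\kappa_*+1).\tag{15}$$

**Theorem 4.2.** Assume (A1)–(A3). There is an $E>0$, depending only on $\nabla f$ and $L$, with the following property. Let $\eta=\kappa^{-7/4}/400$ if $f$ is strongly convex, and otherwise let $\eta$ be given by Theorem 4.1(ii). Suppose that

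$$1\le T_k\le1+\frac{\eta E-3\epsilon}{f^*+E},\qquad k=0,1,2,\dots\tag{16}$$

Then:

- (i) $x_k\to x^*$.
- (ii) If $\epsilon=0$, the convergence is R-linear, and two consecutive SA steps occur only finitely often.
- (iii) Suppose either that $\liminf(T_k-1)f^*>3\epsilon$, or that $\epsilon=0$, $f^*>0$, and $(T_k-1)^{1/k}\to1$. Then, all but finitely many steps are BB steps, and (15) holds.

**Proof.** (i) Choose $E$ so that $f(x)-f^*\le1.2E$ implies $|x-x^*|\le r$, with $r$ from Lemma 4.1. Condition (16) implies (10). By Theorem 4.1, $|x_k-x^*|\le r$ for all large $k$. Since $a_k\ge t_k$ for $k\ge1$, Lemma 4.1 gives $x_k\to x^*$.

(ii) Suppose that steps $k-1$ and $k$ are both SA steps for infinitely many $k$. Along a subsequence of these indices,

$$g_{k-1}/|g_{k-1}|\to v,\qquad t_{k-1}\to t,\qquad t_k\to t'.$$

By (A3),

$$g_k/|g_{k-1}|\to w=(I-tH)v\ne0,\qquad\alpha_k\to\alpha=1/(v^\top Hv).$$

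Moreover, whenever $s_k\to s$, Taylor's formula gives

$$[f(x_k-s_kg_k)-f(x_k)]/|g_{k-1}|^2\to\varphi(s):=-s|w|^2+s^2w^\top Hw/2 .$$

The numbers $(1-t\lambda_i)^2$ are nonincreasing in $i$. Chebyshev's sum inequality, with weights $(v^{(i)})^2$, therefore gives $w^\top Hw\le|w|^2/\alpha$. So $\varphi$ is strictly decreasing on $[0,\alpha]$.

As $t'\le1/(2L)<\alpha$, we have $\varphi(\alpha)<\varphi(t')$. Thus, for large $k$ in the subsequence, the BB point has the smaller function value and is accepted. This is a contradiction.

By (3), it follows that $\sum_{j<k}a_j\ge k/(2L)-O(1)$. Lemma 4.1 now gives R-linear convergence.

(iii) By (i) and (A3), the $\alpha_k$ are bounded. Hence,

$$f(x_k-\alpha_kg_k)-f^*=O(|x_k-x^*|^2).$$

The test (1) selects the BB step whenever the left side is less than $(T_k-1)f^*-3\epsilon$. This holds for all large $k$, by (i) under the first hypothesis and by (ii) under the second. The tail of the sequence is then a BB trajectory, and (15) applies. □

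**Remark 4.1.** The warm-up theorem of Ref. 1 is recovered under (A1)–(A3), with $f^*>0$ and $\epsilon=0$. Indeed, with $T_k\equiv1$, three consecutive iterates eventually lie within distance $r$ of $x^*$. From then on, Lemma 4.1 and the proof of (iii) apply with any constant $T>1$. Part (ii) adds that R-linear convergence holds even if $T_k$ is never raised above 1.

**Corollary 4.1.** Let $\epsilon=0$, $\alpha_0=1$, $0<t_k\to0$, and $\sum_kt_k=\infty$. Let $T_k\ge1$ be nonincreasing. The following statements are equivalent:

- (a) The algorithm converges to the minimizer from every starting point, for every positive, strongly convex $C^2$ function with Lipschitz gradient.
- (b) $T_k\to1$.

In that case, the convergence is R-linear. If also $(T_k-1)^{1/k}\to1$, only finitely many SA steps occur, and (15) holds.

**Proof.** Under (b), both (A2) and (16) hold from some index on. For strongly convex $f$, neither $E$ nor $\eta$ depends on the starting point. Theorem 4.2 can therefore be applied from that index.

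Conversely, let $T_k\ge T>1$ for all $k$. We use the cycle of Burdakov, Dai, and Huang (Ref. 9), rescaled. Let $f$ be a smooth even function on $R^1$, with $f''$ between two positive constants, such that

$$f'(1)=2,\qquad f'(2+\sqrt5)=1+\sqrt5.$$

From $x_0=2+\sqrt5$, the BB method cycles through $2+\sqrt5,\ 1,\ -2-\sqrt5,\ -1$. Its stepsizes alternate between $1$ and $(3+\sqrt5)/2$. Add to $f$ a constant so large that $f(0)>0$ and $f(2+\sqrt5)<Tf(0)$. Then, (1) accepts every BB step, and (a) fails. □

For instance, the single choice $t_k=1/(k+1)$, $T_k=1+4/\sqrt{k+1}$ gives (15) for every function and starting point in (a). Here, both $\prod_kT_k$ and $(T_k-1)/t_k$ diverge. The example in the proof also shows that the bound on $(T_k-1)f^*$ contained in (16) cannot be omitted.

## 5. Sharpness of the Threshold

For $f^*=\epsilon=0$ and $T_k\equiv T>1$, Theorem 4.1 guarantees convergence when $\kappa\le[400(T-1)]^{-4/7}$. We now show that only the constant can be improved.

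**Theorem 5.1.** There are absolute constants $\bar T>1$ and $C$ with the following property. Let $1<T\le\bar T$ and $\alpha_0>0$, and let $\{t_k\}$ be any bounded positive sequence with $\sum_kt_k=\infty$. Then, there is a strongly convex $C^\infty$ function $f$ on some $R^n$, with $L$-Lipschitz gradient and condition number $\kappa$, such that

$$\min f=0,\qquad\sup_kt_k\le1/(2L),\qquad\kappa\le C(T-1)^{-4/7},$$

and such that algorithm (1), with $T_k\equiv T$ and $\epsilon=0$, satisfies $\inf_kf(x_k)>0$ for every $x_0$ in a nonempty open set.

The function will be built around a closed loop. The loop consists of a short arc of SA steps and about $m$ BB steps, where $\kappa$ is of order $m^2$. The arc lowers $f$ by a relative amount of order $m^{-5/2}$ and restores the stepsize. Each BB step then needs to regain only a relative amount of order $m^{-7/2}$.

We use the following extension theorem (Ref. 13; see Ref. 14 for finite sets). Suppose that values $\phi(x)$ and vectors $G(x)$ are given on a subset of $R^n$, and that

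$$B(x,y):=\phi(y)-\phi(x)-G(x)^\top(y-x)\ge|G(x)-G(y)|^2/(2\Lambda)$$

for all $x,y$ in that subset. Then, they are the values and gradients of a convex function on $R^n$ with $\Lambda$-Lipschitz gradient.

**Lemma 5.1.** Let $0<\theta\le1$, and let $K_1,\dots,K_J$ be disjoint compact sets. Let $Q_1,\dots,Q_J$ be quadratic functions whose Hessian eigenvalues $\lambda$ satisfy $\lambda\ge2\theta(1+\lambda^2)$. Put $\phi=Q_i$ and $G=\nabla Q_i$ on $K_i$. Suppose that

$$B(x,y)>\theta\big(|x-y|^2+|G(x)-G(y)|^2\big)\tag{17}$$

whenever $x$ and $y$ lie in different sets. Then, there is a $C^\infty$ function $f$ with $\theta I\preceq\nabla^2f\preceq(3/\theta)I$ that equals $Q_i$ near $K_i$ for each $i$.

**Proof.** Let $\chi$ be a smooth even probability density supported in the ball of radius $h$. Then, $Q_i*\chi=Q_i+c_i$, with constants $c_i=O(h^2)$. Replace $K_i$ by its closed $2h$-neighborhood and $Q_i$ by $Q_i-c_i$. For small $h$, (17) persists by compactness. Within a single set, its nonstrict form follows from the eigenvalue condition.

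The data $\tilde\phi=\phi-\theta|x|^2/2$ and $\tilde G=G-\theta x$ then satisfy

$$\tilde B(x,y)\ge\tfrac\theta2\big(|x-y|^2+|G(x)-G(y)|^2\big)\ge\tfrac\theta4|\tilde G(x)-\tilde G(y)|^2.$$

Extend them with $\Lambda=2/\theta$, add $\theta|x|^2/2$, and convolve with $\chi$. □

**Proof of Theorem 5.1.** Let $m$ be a large even integer. In Steps 1–5, the symbols $O$ and $o$ refer to $m\to\infty$ and are uniform in all indices, while $c$ and $C$ denote positive absolute constants. We first prescribe points and gradients $G$, and then function values $\phi$.

*Step 1. The arc.* In the plane, put

$$A=\begin{pmatrix}1&-\sqrt m\\-\sqrt m&2m\end{pmatrix},\qquad Q(x)=x^{(1)}+\tfrac12x^\top Ax,\qquad\tau=m^{-3/2}.$$

The eigenvalues of $A$ lie in $[1/3,3m]$. Let $u(\sigma)$, $0\le\sigma\le\tau$, solve $\dot u=-\nabla Q(u)$ with $u(0)=0$. Denote this arc by $U$ and its endpoint by $v$. On $U$, set $G=\nabla Q$.

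The vector $p=\nabla Q(u)$ satisfies $\dot p=-Ap$ and $|\dot p|\le|Ap(0)|=O(\sqrt m)$. Therefore,

$$u=O(\tau),\qquad p=(1,0)+O(1/m),\qquad\dot p=\big(-1+O(m^{-1/2}),\ \sqrt m+O(1)\big).$$

The BB stepsize that follows a gradient step on $Q$ from $x$ is

$$\hat\alpha(x)=|\nabla Q(x)|^2/\big(\nabla Q(x)^\top A\nabla Q(x)\big).$$

Along the arc, $\hat\alpha=1+O(m^{-1/2})$, and

$$d\hat\alpha/d\sigma=-2+2|p|^2|Ap|^2/(p^\top Ap)^2=O(m).$$

Thus, the trial point $Z=u-\hat\alpha(u)p$ satisfies $\dot Z=(O(m),\,-\sqrt m+O(1))$. Its final position is

$$z=Z(\tau)=\big(-1+o(1),\ -(1+o(1))/m\big).$$

Set $G(z)=(-2/m,\,1)$. Then,

$$G(z)^\top\dot Z(\sigma)=-\sqrt m+O(1),\qquad0\le\sigma\le\tau.\tag{18}$$

By (5), the BB stepsize after the step from $v$ to $z$ is a number $b_0=1+o(1)$. Put

$$s_0=-b_0G(z),\qquad y_1=z+s_0,\qquad d=-y_1=(1,1)+o(1).$$

*Step 2. The return path.* Define $\beta\in R^m$ by $\beta_j=-1/2$ for $2\le j\le m/2+1$ and $\beta_j=1/2$ otherwise. Its entries sum to zero. Let $\mathbf e_j$ be the coordinate vectors of $R^m$, and let $\mathbf 1$ be their sum. Embed the plane in $R^m\times R$ by a linear isometry, so that

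$$d=\big(\beta+(|d|^2-1/4)^{1/2}\,\mathbf 1\big)/\sqrt m$$

and the planar direction orthogonal to $d$ is the last coordinate axis. For $1\le j\le m$, put

$$s_j=\sqrt m\,(\mathbf e_j-\mathbf 1/m)+d/m,\qquad y_{j+1}=y_j+s_j .$$

Then, $\sum_{j=1}^ms_j=d$, so $y_{m+1}=0$ is the initial point of $U$. For $1\le i,j\le m$,

$$s_i^\top s_j=m\delta_{ij}-1+O(1/m),\qquad d^\top s_j=\beta_j+|d|^2/m,\tag{19}$$

where $\delta_{ij}$ is the Kronecker symbol. For any vector $x$ in the plane,

$$x^\top s_j=\pi(x)\,d^\top s_j,\qquad\text{where }\pi(x)=x^\top d/|d|^2.\tag{20}$$

Define

$$b_{j+1}=b_j\big(1+s_j^\top s_{j+1}/|s_j|^2\big),\quad0\le j<m,\qquad G(y_j)=-s_j/b_j,\quad1\le j\le m.$$

Substitution in (5) shows that $b_j$ is exactly the BB stepsize at $y_j$. So BB steps lead from $z$ through $y_1,\dots,y_m$ to $0$.

By (19) and (20), $b_1=3/4+o(1)$, and $b_{j+1}/b_j=1-1/m+O(m^{-2})$ for $j\ge1$. Hence, all $b_j$ lie in $[1/4,2]$. By (5), the BB stepsize on arrival at $0$ is

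$$b=\tfrac34\exp(-1)+o(1)\in(1/4,1/3).$$

The corresponding trial point is the planar point $w=(-b,0)$. Set $G(w)=(-1/m,\,1)$.

*Step 3. Convexity inequalities.* Put $D(x,y)=G(x)^\top(x-y)$. For $x\in U$, direct computation gives, with errors $o(1)$,

$$D(x,w)\approx b,\qquad D(x,z)\approx1,\qquad mD(w,x)\approx b,\qquad mD(z,x)\approx1,$$

$$mD(w,z)\approx b,\qquad mD(z,w)\approx1-2b .$$

Thus, for $x$ and $y$ in different sets among $U$, $\{w\}$, $\{z\}$,

$$D(x,y)\ge c/m,\qquad|x-y|^2+|G(x)-G(y)|^2\le C.\tag{21}$$

Next, let $1\le i,j\le m$. By (19) and $\sum_{l=1}^ms_l=d$,

$$b_jD(y_j,y_i)=s_j^\top(y_i-y_j)=\begin{cases}(j-i)(1+o(1)),&i<j,\\(m-i+j)(1+o(1))+\beta_j,&i>j.\end{cases}$$

For $x\in U\cup\{w,z\}$, we have

$$\tfrac12-o(1)\le1+\pi(x)\le1+o(1),\qquad\pi(G(x))=\tfrac12+o(1),\qquad D(x,y_1)=1+o(1).$$

Therefore, (19) and (20) give

$$b_jD(y_j,x)=(j-1)(1+o(1))+(1+\pi(x))\beta_j+o(1),$$

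$$D(x,y_j)=1-(j-1)/m+o(1)+\big(\tfrac12+o(1)\big)S_j,$$

where $S_j=-\sum_{l<j}\beta_l$. Explicitly, $S_1=0$ and $S_j=\frac12\min\{j-3,\,m+1-j\}$ for $2\le j\le m$.

Give the points of $U\cup\{w,z\}$ the position 0, and give $y_j$ the position $j$. Let $\ell(x,y)$ be the cyclic distance between positions modulo $m+1$. Since $\beta_1=1/2$ and $|\beta_j|=1/2$, the above formulas yield the first of the bounds

$$D(x,y)\ge c\,\ell(x,y),\qquad|x-y|^2+|G(x)-G(y)|^2\le Cm\,\ell(x,y),\qquad\text{if }\ell(x,y)\ge1.\tag{22}$$

For the second bound, note that $|G|^2=O(m)$. Also, up to sign and a vector of length $O(1)$, the difference $x-y$ is a sum of at most $\ell(x,y)$ distinct vectors among $s_1,\dots,s_m$. By (19), such a sum has squared length at most $m\,\ell(x,y)$.

Let $x^*=(y_1+\dots+y_m)/m$ and $G(x^*)=0$. Averaging (22), we find an absolute constant $c_0>0$ such that every point $x$ prescribed in Steps 1–2 satisfies

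$$D(x,x^*)\ge2c_0m,\qquad|x-x^*|^2+|G(x)|^2\le Cm^2.\tag{23}$$

In particular, the sets $U,\{w\},\{z\},\{y_1\},\dots,\{y_m\},\{x^*\}$ are disjoint.

*Step 4. The function.* So far, nothing has depended on $T$. Now let $m$ be the least even integer with $c_0(T-1)m^{7/2}\ge3$. It is as large as we please if $\bar T$ is close to 1. With $F=c_0m$,

$$(T-1)F=(3+o(1))\tau/m,\qquad Q(v)=-(1+o(1))\tau .$$

Set $\phi=F+Q$ on $U$, and

$$\phi(z)=T\phi(v),\qquad\phi(y_j)=\phi(v)-\frac{j-1}mQ(v),\qquad\phi(w)=F+\tau,\qquad\phi(x^*)=0.$$

For $j=m+1$, this agrees with $\phi(0)=F$. By construction,

$$\phi(y_1)<T\phi(z),\qquad\phi(y_{j+1})<T\phi(y_j)\ \ (1\le j\le m),\qquad\phi(w)>T\phi(0).\tag{24}$$

All prescribed values other than $\phi(x^*)$ equal $F+o(1/m)$. Hence, (21)–(23) imply (17) with $\theta=c/m$, for a small absolute constant $c$.

Extend $A$ by the identity on the orthogonal complement of the plane, and extend $Q$ and $\hat\alpha$ accordingly. On $U$, use the quadratic $F+Q$. At each of the other points, use the quadratic with the prescribed value and gradient, and with Hessian $I/b_j$ at $y_j$ and $I$ at $w$, $z$, and $x^*$. All Hessian eigenvalues lie in $[1/3,3m]$, so Lemma 5.1 applies after decreasing $c$. We obtain a function $f$ on $R^{m+1}$ with

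$$\min f=f(x^*)=0,\qquad\kappa=3/\theta^2=O(m^2)=O\big((T-1)^{-4/7}\big).$$

*Step 5. The loop attracts.* Near $U$, define

$$\Gamma(x)=f\big(x-\hat\alpha(x)\nabla f(x)\big)-Tf(x).$$

Then, $\Gamma(v)=0$. Convexity at $z$ and (18) give

$$\Gamma(u(\sigma))\ge(\sqrt m-C)(\tau-\sigma),\qquad\frac d{d\sigma}\Gamma(u(\sigma))\Big|_{\sigma=\tau}=-\sqrt m+O(1).$$

Consider the steepest descent flow from a point $x$ near $0$. By the implicit function theorem, $\Gamma$ first vanishes along it at a time $\sigma(x)$ that is smooth in $x$, and it changes sign transversally there. From that point, take a gradient step of size $\hat\alpha$, followed by $m+1$ BB steps. Call the result $P(x)$. The map $P$ is smooth near $0$, and $P(0)=0$.

We estimate $P'(0)$. For a unit variation of $x$, let $\xi_j$ be the variation of the iterate at $y_j$, and let $\rho_j$ be the relative variation of its stepsize.

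The map from $x$ to the iterate at $y_1$ is composed of the flow of $Q$, the functions $\sigma$ and $\hat\alpha$, two gradient steps, and one BB quotient. At $x=0$, all vectors and Hessians entering its derivative have norm $O(m)$. The denominators are powers of $p^\top Ap$, $d\Gamma/d\sigma$, and $(z-v)^\top(G(z)-G(v))$, and each of these three quantities is at least $c$ in absolute value. So $|\xi_1|\le m^C$.

Since the Hessian at $y_j$ is $I/b_j$,

$$\xi_{j+1}=\rho_js_j,\qquad1\le j\le m.$$

For $1\le j<m$, differentiate $1/b_{j+1}=s_j^\top(G(y_{j+1})-G(y_j))/|s_j|^2$. The terms containing $\xi_{j+1}$ cancel, because $\xi_{j+1}$ is parallel to $s_j$ and the Hessian at $y_{j+1}$ is $I/b_{j+1}$. What remains is

$$\rho_{j+1}=-\big[s_{j+1}+2(1-b_{j+1}/b_j)s_j\big]^\top\xi_j\,/\,|s_j|^2 .$$

By (19), $|\rho_2|\le|\xi_1|$, and $|\rho_{j+1}|\le(2/m)|\rho_{j-1}|$ for $2\le j<m$. Consequently, for large $m$,

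$$\|P'(0)\|\le\sqrt m\,(2/m)^{m/2-1}m^C\le1/4.$$

*Step 6. The algorithm follows the loop.* Now $m$ and $f$ are fixed. Choose a closed ball $\mathcal B$ centered at $0$ with $P(\mathcal B)\subset\frac12\mathcal B$. Take it so small that the flow arcs from $\mathcal B$ stay inside the region where $f=F+Q$, and that the inequalities corresponding to (24) hold with a uniform margin along the paths defining $P$.

Suppose that all $t_k\le\bar t$, and that $x_k\in\mathcal B$ and $a_k\le\bar t$ for some $k$. Until the next BB step, the iterates form an Euler scheme for the flow from $x_k$, with error $O(\bar t)$ on bounded time intervals. At each of these iterates $x_l$, $l>k$, we have $\alpha_l=\hat\alpha(x_{l-1})$. Hence,

$$f(x_l-\alpha_lg_l)-Tf(x_l-t_lg_l)=\Gamma(x_l)+O(\bar t).$$

A BB step is taken exactly when this quantity is negative. Since $\sum_lt_l=\infty$, this first happens at an elapsed time that tends to $\sigma(x_k)$ as $\bar t\to0$, uniformly for $x_k\in\mathcal B$.

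For small $\bar t$, (24) shows that the next $m+1$ BB steps are accepted as well. They end arbitrarily close to $P(x_k)$, and hence in $\mathcal B$. There, the last inequality of (24) forces an SA step, whose size is at most $\bar t$. The situation at index $k$ is thus reproduced, and $f\ge F/2$ at all the iterates in between.

It follows that, if $\alpha_0$ and all $t_k$ are at most a sufficiently small $\bar t$, then $f(x_k)\ge F/2$ for all $k$ and all $x_0\in\mathcal B$.

Finally, for $\lambda>0$, algorithm (1) applied to $\lambda f$ generates the same iterates as when it is applied to $f$ with parameters $\lambda t_k$ and $\lambda\alpha_0$. This scaling does not change $\kappa$. For small $\lambda$, the function $\lambda f$ has all the required properties. □

## 6. Conclusions

On smooth convex problems with a nondegenerate minimizer, the SSC-SABB algorithm needs no warm-up phase when $T_k$ is close enough to 1. Nor does $T_k-1$ have to be summable, or small compared with $t_k$. For strongly convex functions with minimum value zero, the largest constant relaxation $T-1$ that is safe in all dimensions has order $\kappa^{-7/4}$.

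This threshold describes the worst case, and it does not account for the good numerical results reported in Ref. 1 with $T=5$. Our counterexample has dimension of order $\sqrt\kappa$, so the threshold in a fixed dimension may be larger. That question remains open, as does the extension of these results to noisy gradients.
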